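# The Optimal Signal Strength for Dimension Selection in Sparse Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor by a few linear combinations, whose number must be learned from the data. When these combinations involve $s$ variables, Zeng, Mai and Zhang (2024) recover their number from $n$ observations if the squared signal in the weakest direction is at least of order $s\log p/n$. In this article we determine how much signal is necessary. For sliced inverse regression with $H$ slices and error probability $e^{-t}$, the minimax threshold is of order
$$\frac1n\left[t+\sqrt{H\{t+s\log(ep/s)\}}+s\log\left(1+\frac{\sqrt{p(H+t)}}{s}\right)\right].$$
The upper and lower bounds match up to a constant, and both $H$ and the structural dimension may diverge. The upper bound extends to other first-order SDR methods. It uses neither the sparsity level nor an estimate of the predictor covariance, and it does not require $n\gtrsim s\log p$. For bounded $H$, an exchange algorithm attains the threshold in polynomial time.

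**Keywords:** Central subspace, minimax threshold, sliced inverse regression, structural dimension.

## 1 Introduction

A response $Y$ often depends on a predictor $X\in\mathbb R^p$ through only a few linear combinations. Sufficient dimension reduction (SDR) looks for a subspace $\mathcal S$ such that $Y$ and $X$ are independent given the projection $P_{\mathcal S}X$. The smallest such subspace is the central subspace (Cook, 1998). Its dimension $d^\star$, the structural dimension, is the number of combinations to keep.

Sliced inverse regression (SIR; Li, 1991), intraslice covariance (Cook and Ni, 2006) and principal fitted components (PFC; Cook and Forzani, 2008) all target the column space of $B^\star=\Sigma^{-1}U$. Here $\Sigma=\operatorname{Cov}(X)$, and $U\in\mathbb R^{p\times H}$ depends on the method. Under the usual linearity and coverage conditions this column space is the central subspace, so we take $d^\star=\operatorname{rank}(B^\star)$ as the parameter of interest.

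Zeng, Mai and Zhang (2024), hereafter ZMZ, proposed the SEAS estimator for a matrix $B^\star$ with $s$ nonzero rows. Their main theorem recovers $d^\star$ when $H$ is bounded, $n\gtrsim s\log p$, and the smallest nonzero singular value of $B^\star$ satisfies $n\sigma_{d^\star}^2\gtrsim s\log p$. This is the signal needed to read the rank from an accurate estimate of $B^\star$. We show that selecting the dimension with error probability $e^{-t}$ is instead governed by
$$\Psi(s)=t+\sqrt{H\{t+s\log(ep/s)\}}+s\log\left(1+\frac{\sqrt{p(H+t)}}{s}\right).\tag{1}$$
Our contributions are as follows.

First, we weaken the signal condition to $n\sigma_{d^\star}^2\gtrsim\Psi(s)$. For bounded $H$ and $t=s\wedge\log p$, the setting of ZMZ,
$$\Psi(s)\lesssim\min\{s\log(ep/s),\sqrt{p\log p}\}.$$
If $s=p^{3/4}$, for example, the requirement falls from $p^{3/4}\log p$ to $\sqrt{p\log p}$. At every sparsity level we also remove the condition $n\gtrsim s\log p$, the restricted eigenvalue condition, the boundedness of $H$ and $d^\star$, and the dependence of the cutoff on $s$.

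The minimax risk for estimating a sparse central subspace of bounded dimension vanishes only if $n$ times the squared signal dominates $s\log(ep/s)$ (Lin et al., 2021; see Huang et al., 2023, for growing dimension). The dimension can therefore be learned from far fewer observations than the subspace. The guarantee for the dimension rule of Lasso-SIR (Lin et al., 2019), like that of SEAS, involves the estimation error $\sqrt{s\log p/n}$ and does not reach this range.

Second, we prove that (1) is optimal for SIR jointly in $p$, $s$, $H$ and $t$. The lower bound separates dimension $d-1$ from dimension $d$, and holds even when $\Sigma$ is known to be the identity.

The closest sharp results concern tests for the presence of any signal. Lin et al. (2018) test $d^\star=0$ against $d^\star=1$ at the rate $(s\log p\wedge\sqrt p)/n$. They assume Gaussian predictors, a sparse covariance matrix and $s^2\log^2p\wedge p=o(n)$, and they leave adaptation to $s$ open. For a sparse Gaussian mean the rate is $s\log(1+\sqrt p/s)$ (Baraud, 2002; Collier et al., 2017). Ingster et al. (2010) treat linear regression, and Wang et al. (2024) treat correlated noise. The role of $t$ in the last term of (1) parallels that of an iterated logarithm in the changepoint rate of Liu et al. (2021).

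Among results on ranks, Cai et al. (2015) found the threshold for sparse spiked covariance matrices, and the middle term of (1) is the analogue of their rate. Bunea et al. (2011) and Cui et al. (2024) study the rank of regression and mean matrices. The particular difficulty here is to expose a weak direction next to an unknown number of much stronger ones, when $U$ itself need not be sparse and the noise has unknown dependence.

Finally, for bounded $H$ we attain (1) in polynomial time. The procedure combines three established ideas: data splitting before testing (Cox, 1975), cross products that remove an unknown noise bias (Chen and Qin, 2010), and the exchange method for D-optimal design (Fedorov, 1972; Madan et al., 2019).

### 1.1 Notation

Let $[p]=\{1,\ldots,p\}$. For a matrix $A$, we write $A_S$ for the rows indexed by $S$ and $A_{SS}$ for the principal submatrix. Its $r$-th singular value is $\sigma_r(A)$, its spectral norm is $\|A\|$, and its Frobenius norm is $\|A\|_F$. For square $A$, let $\operatorname{sym}(A)=(A+A^\top)/2$. The smallest eigenvalue of a symmetric matrix is $\varphi_{\min}$. Vector norms are Euclidean.

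The sub-Gaussian norm is $\|W\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(W^2/c^2)\le2\}$. For a random vector we take the supremum over unit projections. The constants $C,C',c$ may change from line to line. Throughout, $t\ge1$, and
$$k=H+t,\qquad \ell_m=\log(ep/m),\qquad h_m=m\wedge H.$$
All proofs are in the Supplementary Material that follows the references.

## 2 Method

### 2.1 Review of SEAS

Given estimates $\widehat\Sigma$ and $\widehat U$, SEAS computes
$$\widehat B\in\arg\min_B\ \tfrac12\operatorname{tr}(B^\top\widehat\Sigma B)-\operatorname{tr}(B^\top\widehat U)+\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_*,$$
where the penalties are the sum of the row norms and the nuclear norm. It then counts the singular values of $\widehat B$ above a cutoff of order $\sqrt{s\log p/n}$.

Theorem 1 of ZMZ has two conditions on the inputs. Their (C1) bounds the entries of $\widehat U-U$ and $(\widehat\Sigma-\Sigma)B^\star$ by $\epsilon$ with probability at least $1-Cp\exp(-C'n\epsilon^2)$, for $0<\epsilon\le C'$. Their (C2) bounds the sparse eigenvalues of $\widehat\Sigma$ above and below. The theorem also assumes bounded $H$, $n\ge Cs\log p$, and

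**(A1)** $\sigma_{d^\star}\ge M\sqrt{s\log p/n}$ for a sufficiently large constant $M$, where $\sigma_r=\sigma_r(B^\star)$.

For suitable $\lambda_1\asymp\sqrt{\log p/n}$ and $\lambda_2\lesssim\lambda_1$, it states that, with probability at least $1-C\exp\{-C'(s\wedge\log p)\}$, the count equals $d^\star$ and
$$\|\widehat B-B^\star\|_F\le C\sqrt{\frac{s\log p}{n}},\qquad \mathcal D\le C\frac{\sigma_1}{\sigma_{d^\star}^2}\sqrt{\frac{s\log p}{n}}.\tag{2}$$
Here $\mathcal D=\|\widehat P-P^\star\|_F/\sqrt{2d^\star}$, where $P^\star$ projects onto $\operatorname{span}(B^\star)$ and $\widehat P$ projects onto the retained left singular vectors of $\widehat B$.

### 2.2 Proposed selection rule

Since $\Sigma$ is invertible, $d^\star=\operatorname{rank}(U)$. Let $\mathcal A$ index the nonzero rows of $B^\star$. Although $U$ may be dense, we have $U_{\mathcal A}=\Sigma_{\mathcal{AA}}B^\star_{\mathcal A}$, so
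$$\sigma_{d^\star}(U_{\mathcal A})\ge\varphi_{\min}(\Sigma_{\mathcal{AA}})\,\sigma_{d^\star}.\tag{3}$$
No set of rows of $U$ has rank above $d^\star$. It therefore suffices to find rows on which the whole rank is visible, whether or not they belong to $\mathcal A$.

Split the data into three folds of size $n_0=\lfloor n/3\rfloor$, giving estimates $\widehat U^{(1)},\widehat U^{(2)},\widehat U^{(3)}$. Let $\nu$ be an upper bound on their noise level, defined in Section 4.1 and of order $n^{-1/2}$. The first fold proposes sets of rows. The other two assess a set $S$ through
$$G_S=\operatorname{sym}\{(\widehat U_S^{(2)})^\top\widehat U_S^{(3)}\}\in\mathbb R^{H\times H}.$$
For sets of size $m$, the cutoff is $C_0\nu^2\tau_m$, where $C_0$ is an absolute constant and
$$\tau_m=\sqrt{(m\ell_m+k)(h_m\ell_m+k)}.$$
For a nonempty family $\mathcal F$ of $m$-subsets of $[p]$, define
$$d(\mathcal F)=H-\max\left\{\dim\mathcal V:\ v^\top G_Sv\le C_0\nu^2\tau_m\|v\|^2\ \text{ for all }v\in\mathcal V,\ S\in\mathcal F\right\},\tag{4}$$
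where $\mathcal V$ ranges over subspaces of $\mathbb R^H$. If $\mathcal F=\{S\}$, this is the number of eigenvalues of $G_S$ above the cutoff.

To adapt to the sparsity, we let $m$ range over the grid $\mathcal M$ consisting of $p$ and the powers $1,2,4,\ldots$ below $p$. The useful value of $m$ can be much larger than $s$.

## 3 Estimation procedure

Write $Z=\widehat U^{(1)}$, with rows $z_1^\top,\ldots,z_p^\top$. Taking the rows of largest norm can fail, because all of them may describe the same strong direction. We give two ways to represent every direction.

### 3.1 Exchange algorithm

Let $W_S=Z_S^\top Z_S+\nu^2I_H$.

**Algorithm 1**

1. Input: $\widehat U^{(1)},\widehat U^{(2)},\widehat U^{(3)}$, $\nu$ and $t$.
2. For each $m\in\mathcal M$ with $2H\le m<p$, start from any set $S$ of size $m$. While some $j\notin S$ has $z_j^\top W_S^{-1}z_j>4H/m$:
   - (a) set $T=S\cup\{j\}$;
   - (b) find $i\in T$ minimizing $z_i^\top W_T^{-1}z_i$, and replace $S$ by $T\setminus\{i\}$.

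   Call the final set $S_m$.
3. Set $S_p=[p]$.
4. Output: $\widehat d_{\rm ex}=\max_m d(\{S_m\})$, over the sets constructed above.

**Lemma 1.** *For each $m$, Step 2 stops after at most $2m\log(1+\|Z\|^2/\nu^2)$ exchanges. For every $v\in\mathbb R^H$ and $j\notin S_m$,*
$$(z_j^\top v)^2\le\frac{4H}{m}\left(\|Z_{S_m}v\|^2+\nu^2\|v\|^2\right).\tag{5}$$

Each exchange costs $O(pH^2)$ operations, so the algorithm runs in polynomial time for every $H$.

### 3.2 Scan estimator

The factor $H$ in (5) matters when $H$ diverges. To avoid it, let $S_m(v)$ index the $m$ largest values of $|z_j^\top v|$, with ties resolved in favor of smaller indices. Put
$$\mathcal F_m=\{S_m(v):v\in\mathbb R^H\}.$$

For very large $H$ we also multiply the folds in the other order, which gives a cross-product version of the sparse eigenvalue statistic of Berthet and Rigollet (2013). Let
$$G_S'=\operatorname{sym}\{\widehat U_S^{(2)}(\widehat U_S^{(3)})^\top\},\qquad x_m=t+m\ell_m,\qquad \tau_m'=x_m+\sqrt{Hx_m}.$$
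Let $d_m'$ be the maximum, over $|S|=m$, of the number of eigenvalues of $G_S'$ above $C_0\nu^2\tau_m'$. The scan estimator is
$$\widehat d_{\rm sc}=\max_{m\in\mathcal M}\max\{d(\mathcal F_m),d_m'\}.$$
It uses exhaustive search and serves to identify the statistical limit for arbitrary $H$.

## 4 Theory

### 4.1 General results

We impose one condition on the inputs.

**(C3)** There are independent random matrices $E^{(1)},E^{(2)},E^{(3)}$ such that, with probability at least $1-\eta$, $\widehat U^{(i)}=U+\nu E^{(i)}$ for $i=1,2,3$. For all unit vectors $a,v$ and all $x>0$,
$$\mathbb P\left(|a^\top E^{(i)}v|>\sqrt x\right)\le2e^{-x}.\tag{6}$$

The entries within each $E^{(i)}$ may be dependent. Condition (C3) controls all rank-one directions, whereas (C1) controls only coordinates. It holds under the distributional assumptions that ZMZ use to verify (C1) and (C2), as Section 4.2 shows.

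Some condition beyond (C1) and (C2) is unavoidable. If $\widehat\Sigma=\Sigma=I$, the uninformative input $\widehat U=0$ satisfies both whenever the entries of $U$ are at most $\sqrt{\log p/n}$ in absolute value. Those two conditions alone therefore permit no improvement in the order of (A1).

For $q\ge1$, define the increasing function
$$\Gamma(q)=k+q\log(1+\sqrt{pk}/q).$$

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $U$ be any $p\times H$ matrix of rank $d^\star$, and suppose that (C3) holds. Fix $r\ge1$ and a set $\mathcal A\subseteq[p]$ of size $s\ge1$. With probability at least $1-e^{-t}-\eta$:*

*(i) $\widehat d_{\rm sc}\le d^\star$ and $\widehat d_{\rm ex}\le d^\star$;*

*(ii) $\widehat d_{\rm sc}\ge r$, provided that $\sigma_r^2(U_{\mathcal A})\ge C_1\nu^2\Psi(s)$;*

*(iii) $\widehat d_{\rm ex}\ge r$, provided that $\sigma_r^2(U_{\mathcal A})\ge C_1\nu^2\Gamma(Hs)$.*

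Part (i) requires neither sparsity nor signal, so both estimators are lower confidence bounds for $d^\star$. Parts (ii) and (iii) count all sufficiently strong directions even if weaker ones are present, and place no restriction on the largest singular value. By (3), the scan estimator recovers $d^\star$ once
$$\sigma_{d^\star}^2\ge C_1\nu^2\Psi(s)/\varphi_{\min}^2(\Sigma_{\mathcal{AA}}).\tag{7}$$

Since $\Gamma(Hs)\le\min\{2H\Psi(s),\,k+\sqrt{pk}\}$, the exchange algorithm has the same guarantee up to a constant when $H$ is bounded. It also has this guarantee for arbitrary $H$ when $s\ge\sqrt{pk}$.

The next result is the direct counterpart of Theorem 1 of ZMZ.

**Corollary 1.** *Suppose that $d^\star\ge1$, $H\le K$, $\varphi_{\min}(\Sigma_{\mathcal{AA}})\ge1/K$, and (C3) holds with $\nu^2\le K/n$. For a sufficiently large $M'$ depending only on $K$, assume*
$$n\sigma_{d^\star}^2\ge M'\{t+s\log(1+\sqrt{pt}/s)\}.\tag{8}$$
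*Then $\widehat d_{\rm ex}=d^\star$ with probability at least $1-e^{-t}-\eta$.*

*Suppose also that the hypotheses of Theorem 1 of ZMZ, other than (A1), hold. Retain the first $\widehat d_{\rm ex}$ left singular vectors of $\widehat B$. Then*
$$\mathcal D\le\frac{C}{\sigma_{d^\star}}\sqrt{\frac{s\log p}{n}}$$
*with probability at least $1-e^{-t}-\eta-C\exp\{-C'(s\wedge\log p)\}$.*

The last bound improves (2) by the factor $\sigma_1/\sigma_{d^\star}$. That gain comes from a standard perturbation argument and agrees with the signal dependence found by Lin et al. (2021). The new part of the corollary is the replacement of (A1) by (8).

### 4.2 SIR, intraslice covariance and PFC

For SIR, let $\widetilde Y\in[H]$ be the slice label under a fixed partition of the range of $Y$. Write $\pi_h=\mathbb P(\widetilde Y=h)$ and $\mu_h=\mathbb E(X\mid\widetilde Y=h)$. We use the normalization
$$U=H^{-1/2}(\mu_1,\ldots,\mu_H)(I_H-H^{-1}\mathbf 1\mathbf 1^\top).\tag{9}$$
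In each fold we substitute the slice averages, using zero for an empty slice. We assume:

**(S)** For every $h$, $(KH)^{-1}\le\pi_h\le K/H$, and $\|X-\mu_h\|_{\psi_2}\le K$ conditionally on $\widetilde Y=h$.

Let $V=\operatorname{Cov}\{\mathbb E(X\mid\widetilde Y)\}$. A variance is the smallest mean squared deviation from a constant, so (S) gives
$$K^{-1}V\preceq UU^\top\preceq KV.\tag{10}$$
Thus (9) targets the usual subspace $\mathcal S_{\rm SIR}=\operatorname{span}(\Sigma^{-1}V)$. For bounded $H$, the singular values of $B^\star$ have the same order as under the normalization of ZMZ.

For the other two methods, $U=\operatorname{Cov}\{X,f(Y)\}$ with $f(Y)\in\mathbb R^H$. In each fold we use the sample covariance with divisor $n_0$. We assume:

**(F)** $\|X-\mathbb EX\|_{\psi_2}\le K$, $\|f(Y)-\mathbb Ef(Y)\|_{\psi_2}\le K$, and $H\le n_0$.

**Lemma 2.** *For i.i.d. observations, (C3) holds with $\nu=C_K/\sqrt n$, where $C_K$ depends only on $K$. One may take $\eta=3H\exp\{-n_0/(8KH)\}$ under (S), and $\eta=3e^{-n_0}$ under (F).*

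These assumptions cover the three applications in ZMZ. With boundedly many slices, each of probability bounded below, a sub-Gaussian $X$ satisfies (S), since conditioning multiplies exponential moments by at most $1/\pi_h$. For intraslice covariance, $f_h(Y)=Y1\{\widetilde Y=h\}$. Then $|v^\top f(Y)|\le|Y|$ for unit $v$, so sub-Gaussian $X$ and $Y$ suffice. For PFC, their Assumption (A6) makes both $X$ and $f(Y)$ sub-Gaussian. Hence (7) and Corollary 1 apply to all three methods.

We now turn to optimality. Fix $K\ge4$. Let $\mathcal P_d(s,\rho)$ be the set of laws of $(X,\widetilde Y)$ on $\mathbb R^p\times[H]$ that satisfy (S), have $\Sigma\succ0$, and meet the following requirements:

- $\mathcal S_{\rm SIR}$ has dimension $d$.
- It is supported on a set $\mathcal A$ with $|\mathcal A|\le s$ and $\varphi_{\min}(\Sigma_{\mathcal{AA}})\ge1/K$.
- Every nonzero eigenvalue of $\Sigma^{-1}V$ is at least $\rho$.

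The last two requirements are void when $d=0$.

**Theorem 2.** *Let $H\ge2$, $1\le s\le p$ and $t\ge1$. There are constants $C,c>0$, depending only on $K$, such that the following statements hold.*

*(i) If $n\ge CH(t+\log H)$ and $\rho\ge C\Psi(s)/n$, then the scan estimator, run with $t+1$ in place of $t$, satisfies*
$$\sup_{d\ge0}\ \sup_{\mathbb P\in\mathcal P_d(s,\rho)}\mathbb P(\widehat d_{\rm sc}\ne d)\le e^{-t}.$$
*The same holds for $\widehat d_{\rm ex}$ if $C$ may also depend on $H$.*

*(ii) If $1\le d\le\min(H,s+1)/2$ and $0<\rho\le\min\{1/3,\,c\Psi(s)/n\}$, then every estimator $\widehat d$ satisfies*
$$\max_{j\in\{d-1,d\}}\ \sup_{\mathbb P\in\mathcal P_j(s,\rho),\ \Sigma=I}\mathbb P(\widehat d\ne j)>e^{-t}.$$

The sample size condition in (i) only ensures that the slices are populated. For bounded $H$ and $t$, the threshold has order $s\log(1+p/s^2)/n$ when $s\le\sqrt p$, and order $\sqrt p/n$ otherwise. Thus (A1) has the optimal order when $s\le p^{1/2-\epsilon}$, and is too strong by a power of $p$ when $s\ge p^{1/2+\epsilon}$. The theorem also shows that knowing $\Sigma$ and $s$, or knowing that $d^\star\in\{d-1,d\}$, does not lower the order of the threshold.

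## 5 Discussion

Selecting the structural dimension is a different statistical task from estimating the subspace, and its threshold is $\Psi(s)/n$. The proposed rules can precede any sparse SDR estimator that takes the dimension as an input.

Two questions remain. When $H$ diverges and $s$ is small relative to $\sqrt{p(H+t)}$, we attain the threshold only by exhaustive search, and we do not know whether a polynomial-time rule can do so. In addition, the cutoffs use an upper bound on the sub-Gaussian constant, and we have neither optimized $C_0$ nor studied the rules numerically. A calibration from the data would be useful in applications.

# Supplementary Material

## A Auxiliary lemmas

Constants in Sections A and B are absolute. We use the following results from Vershynin (2018, Theorems 8.3.16, 8.3.18 and 8.1.6).

- **Sauer–Shelah lemma.** A class of sets with VC dimension at most $D$ has at most $(eN/D)^D$ traces on $N\ge D$ points.
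- **Covering bound.** For any probability measure $Q$ and $0<\epsilon<1$, the indicators of such a class have $L_2(Q)$ covering number at most $(2/\epsilon)^{CD}$.
- **Dudley's inequality.** Suppose that $\|T_a-T_b\|_{\psi_2}\le C\delta(a,b)$ on a finite pseudometric space with covering numbers $N(\epsilon)$ and diameter $\Delta$. With probability at least $1-2e^{-y}$,
$$\max_{a,b}|T_a-T_b|\le C\int_0^\Delta\sqrt{\log N(\epsilon)}\,d\epsilon+C\Delta\sqrt y.$$

We also use $\log\binom pm\le m\ell_m$ and the fact that $x\log(ep/x)$ increases on $(0,p]$.

**Lemma A.1.** *Let $E$ satisfy (6). Fix $N$ pairs of subspaces $\mathcal L_j\subseteq\mathbb R^p$ and $\mathcal R_j\subseteq\mathbb R^H$ with $\dim\mathcal L_j+\dim\mathcal R_j\le D$. For $x\ge1$, with probability at least $1-e^{-x}/20$,*
$$\max_j\|P_{\mathcal L_j}EP_{\mathcal R_j}\|^2\le C(D+\log N+x).$$

*Proof.* Each norm is at most twice the maximum of $|a^\top Ev|$ over $1/4$-nets of the two unit spheres. The nets can be chosen to give at most $9^D$ pairs $(a,v)$. Apply (6) and a union bound. ∎

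**Lemma A.2.** *Let $\mathcal F$ be a fixed nonempty family of $m$-subsets of $[p]$ with VC dimension at most $30H$. With probability at least $1-e^{-t-\ell_m}/20$,*
$$\max_{S\in\mathcal F}\|(E_S^{(2)})^\top E_S^{(3)}\|\le C\tau_m.$$

*Proof.* By Lemma A.1 with $x=t+\ell_m+1$, outside an event of probability $e^{-t-\ell_m}/40$,
$$\max_{|S|=m}\|E_S^{(2)}\|\le R:=C\sqrt{m\ell_m+k}.$$
Condition on such an $E^{(2)}$. Covering $[p]$ by $\lceil p/m\rceil$ sets of size $m$ shows that $\|E^{(2)}\|\le2R\sqrt{p/m}$.

Fix unit vectors $u,v\in\mathbb R^H$. Put $g=E^{(2)}u$ and $T_S=\sum_{j\in S}g_j(E^{(3)}v)_j$. We may assume $g\ne0$. By (6), this process has sub-Gaussian increments for $\delta(S,S')=\|g_{S\triangle S'}\|$. The diameter is at most $2R$.

A shattered set is contained in a member of $\mathcal F$, so the VC dimension is at most $30h_m$. Apply the covering bound with $Q(\{j\})=g_j^2/\|g\|^2$. For $0<\epsilon\le2R$ this gives
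$$\log N(\epsilon)\le Ch_m\log\left(\frac{4R\sqrt{p/m}}{\epsilon}\right).$$
The entropy integral is therefore at most $CR\sqrt{h_m\ell_m}$. Dudley's inequality, together with (6) for one fixed member of $\mathcal F$, yields
$$\max_{S\in\mathcal F}|T_S|\le CR\left(\sqrt{h_m\ell_m}+\sqrt y\right)$$
with probability at least $1-4e^{-y}$.

Take $y=t+\ell_m+2H\log9+\log160$, which is at most $C(h_m\ell_m+k)$. A union bound over $1/4$-nets for $u$ and $v$ completes the proof. ∎

**Lemma A.3.** *For every $Z$, the family $\mathcal F_m$ has VC dimension at most $30H$, and $\log|\mathcal F_m|\le30h_m\log(ep/h_m)$.*

*Proof.* For each $v$, a sufficiently small $\epsilon>0$ and a suitable $b\in\mathbb R$ give
$$S_m(v)=\{j:z_j^\top v-\epsilon j-b>0\}\cup\{j:-z_j^\top v-\epsilon j-b>0\}.$$
Both sets are positivity sets of functions in a fixed vector space of dimension at most $D=H+2$. Such positivity sets have VC dimension at most $D$. On $10D$ points, their pairwise unions have at most $(10e)^{2D}<2^{10D}$ traces. The VC dimension of $\mathcal F_m$ is thus below $10D\le30H$.

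For the cardinality, use $|\mathcal F_m|\le\binom pm$ if $m\le H$. If $H<m$, use the Sauer–Shelah lemma when $p\ge30H$, and $|\mathcal F_m|\le2^p$ otherwise. ∎

**Lemma A.4.** *For every $q\ge1$ there is $m\in\mathcal M$ with $\tau_m\le C\Gamma(q)$ such that either $m=p$, or*
$$m\ge q\quad\text{and}\quad q\ell_m+h_m\log(ep/h_m)\le C\Gamma(q).$$

*Proof.* Put $m_0=\max(q,q^2/k)$. Suppose first that $m_0\le p$, and choose $m\in\mathcal M$ with $m_0\le m\le2m_0$. Then $w=\sqrt{pk}/q\ge1$, and
$$\ell_m\le1+2\log w\le4\log(1+w).$$
Hence $q\ell_m\le4\Gamma(q)$.

If $q\le k$, then $m\le2q$. Both $\tau_m$ and $h_m\log(ep/h_m)$ are at most $m\ell_m+k\le C\Gamma(q)$.

If $q>k$, then $k<m\le2q^2/k$, so $\tau_m^2\le4mk\ell_m^2\le8q^2\ell_m^2$. Also $h_m\le k\le p$, and
$$h_m\log(ep/h_m)\le k\log(ep/k)\le4k\log(1+\sqrt{p/k})\le4\Gamma(k)\le4\Gamma(q).$$

Now suppose that $m_0>p$, and take $m=p$. Then $\tau_p\le\sqrt2\,(k+\sqrt{pk})$. If $q^2>pk$, concavity of the logarithm gives $\Gamma(q)\ge k+\sqrt{pk}\log2$. Otherwise $q>p$ and $k\ge q^2/p>p$, so $\sqrt{pk}\le k$. In both cases $\tau_p\le C\Gamma(q)$. ∎

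## B Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $y=H/m\le1/2$. Adding $j$ multiplies $\det W_S$ by $1+z_j^\top W_S^{-1}z_j>1+4y$. Since $\sum_{i\in T}z_i^\top W_T^{-1}z_i\le H$, the deletion multiplies the determinant by at least $1-y$. Each exchange therefore multiplies it by at least
$$(1+4y)(1-y)\ge1+y\ge e^{y/2}.$$
The determinant always lies between $\nu^{2H}$ and $(\nu^2+\|Z\|^2)^H$, which bounds the number of exchanges. At termination, (5) follows from $(z_j^\top v)^2\le(z_j^\top W_S^{-1}z_j)(v^\top W_Sv)$. ∎

**Proof of Theorem 1.** At a cost of $\eta$ in probability, replace $\widehat U^{(i)}$ by $U+\nu E^{(i)}$. Rescale so that $\nu=1$. The families $\mathcal F_m$ and $\{S_m\}$ depend only on $E^{(1)}$, so they may be treated as fixed in bounds on $E^{(2)}$ and $E^{(3)}$.

*Step 1: no overestimation.* By Lemmas A.2 and A.3, for both families and every $m$,
$$\max_S\|(E_S^{(2)})^\top E_S^{(3)}\|\le C\tau_m.\tag{11}$$

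Next let $\mathcal R_S$ be the row space of $E_S^{(2)}$, whose dimension is at most $m$. Apply Lemma A.1 with $x=t+\ell_m$, first to $E^{(2)}$ and then conditionally to $E^{(3)}$. For all $|S|=m$,
$$\|E_S^{(2)}(E_S^{(3)})^\top\|\le\|E_S^{(2)}\|\,\|E_S^{(3)}P_{\mathcal R_S}\|\le C\sqrt{(x_m+H)x_m}\le C\tau_m'.\tag{12}$$
There are at most four exceptional events for each $m$, and $\sum_{m\in\mathcal M}e^{-\ell_m}\le3/e<2$. Thus (11) and (12) hold for all $m$ outside an event of probability $8e^{-t}/20$.

Fix $C_0$ larger than the constants in (11) and (12). For $v\in\ker U$ we have $v^\top G_Sv=\langle E_S^{(2)}v,E_S^{(3)}v\rangle$. Hence $\ker U$ is admissible in (4), and $d(\mathcal F)\le d^\star$ for both families.

Likewise, the quadratic form of $G_S'$ is at most $C_0\tau_m'$ on the unit sphere of $\ker U_S^\top$. This space has codimension at most $d^\star$, so $d_m'\le d^\star$. This proves (i).

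*Step 2: the selected rows retain every direction.* We treat the two estimators together. Let $q=s$ for the scan and $q=4Hs$ for the exchange algorithm, and take $m$ from Lemma A.4. Let $\mathcal F$ be $\mathcal F_m$ or $\{S_m\}$, respectively. In the second case $m=p$ or $m\ge4H$, so Algorithm 1 does construct $S_m$.

We claim that for every unit $v$ there is $S\in\mathcal F$ such that
$$\|U_{\mathcal A}v\|\le2\|U_Sv\|+C\sqrt{\Gamma(q)}.\tag{13}$$
This is immediate if $m=p$. Otherwise $m\ge q$. By Lemma A.1, outside an event of probability $2e^{-t}/20$,
$$\|E_{\mathcal A}^{(1)}\|^2\le C(s+k),\qquad \frac qm\max_{|S|=m}\|E_S^{(1)}\|^2\le C(q\ell_m+k).$$
Both right-hand sides are at most $C\Gamma(q)$, by Lemma A.4 and $s\le q$.

Take $S=S_m(v)$ for the scan and $S=S_m$ for the exchange algorithm. The definition of $S_m(v)$ in the first case, and (5) in the second, give
$$\|Z_{\mathcal A\setminus S}v\|^2\le\frac qm\left(\|Z_Sv\|^2+1\right).$$
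Since $Z=U+E^{(1)}$, it follows that
$$\|U_{\mathcal A}v\|\le\|U_Sv\|+\|E_{\mathcal A}^{(1)}\|+\sqrt{\frac qm}\left(\|U_Sv\|+\|E_S^{(1)}\|+1\right).$$
This proves (13) simultaneously for all unit $v$.

*Step 3: the retained signal exceeds the cutoff.* Let $\mathcal L_S\subseteq\mathbb R^p$ be the column space of $U$ after its rows outside $S$ are set to zero. Its dimension is at most $H$. We have $\log|\mathcal F|\le C\Gamma(q)$: either $\mathcal F$ is a singleton, or Lemmas A.3 and A.4 apply. By Lemma A.1, outside an event of probability $2e^{-t}/20$,
$$\max_{S\in\mathcal F}\|P_{\mathcal L_S}E^{(i)}\|^2\le C\Gamma(q),\qquad i=2,3.$$
Expand $G_S$ and use (11) with $\tau_m\le C\Gamma(q)$. For every unit $v$ and every $S\in\mathcal F$,
$$v^\top G_Sv\ge\|U_Sv\|^2-C\sqrt{\Gamma(q)}\,\|U_Sv\|-C\Gamma(q)\ge\tfrac12\|U_Sv\|^2-C\Gamma(q).$$
Combining this with (13) gives
$$\max_{S\in\mathcal F}v^\top G_Sv\ge\tfrac1{16}\|U_{\mathcal A}v\|^2-C\Gamma(q).\tag{14}$$

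Suppose that $\sigma_r^2(U_{\mathcal A})$ is at least a sufficiently large multiple of $\Gamma(q)$. Then (14) exceeds $C_0\tau_m$ for every unit $v$ in the span of the first $r$ right singular vectors of $U_{\mathcal A}$. Every admissible $\mathcal V$ in (4) meets this span only at zero, so $d(\mathcal F)\ge r$.

Since $\Gamma(4Hs)\le4\Gamma(Hs)$, this proves (iii). It also proves (ii) when $H\le x_s=t+s\log(ep/s)$, because then $\Gamma(s)\le\Psi(s)$.

*Step 4: the case $H>x_s$.* Choose $m\in\mathcal M$ with $s\le m\le2s$, and fix $S\supseteq\mathcal A$ of size $m$. Then $x_m\le2x_s$, so $\tau_m'\le4\sqrt{Hx_s}\le4\Psi(s)$. Also $\sigma_r(U_S)\ge\sigma_r(U_{\mathcal A})$.

Let $\mathcal R$ be the row space of $U_S$. By Lemma A.1, outside an event of probability $2e^{-t}/20$,
$$\|E_S^{(i)}P_{\mathcal R}\|^2\le C(m+t)\le C\tau_m',\qquad i=2,3.$$
Expanding $G_S'$ as in Step 3 and using (12), we obtain
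$$a^\top G_S'a\ge\tfrac12\|U_S^\top a\|^2-C\tau_m'$$
for every unit $a\in\mathbb R^m$. For large $C_1$, this exceeds $C_0\tau_m'$ on the unit sphere of the span of the first $r$ left singular vectors of $U_S$. Hence $d_m'\ge r$.

Steps 2 and 3 are used twice. The total exceptional probability is at most $(8+4+4+2)e^{-t}/20\le e^{-t}$. ∎

## C Proofs of Corollary 1 and Lemma 2

**Proof of Corollary 1.** For $H\le K$ we have $\Gamma(Hs)\le C_K\{t+s\log(1+\sqrt{pt}/s)\}$. The first claim follows from (3) and Theorem 1.

Now work on the event $\widehat d_{\rm ex}=d^\star$, on which $\mathcal D\le1$. If (A1) fails, the second claim holds with $C=M$. If (A1) holds, the first bound in (2) is available. The Eckart–Young theorem gives $\|(I-\widehat P)\widehat B\|_F\le\|\widehat B-B^\star\|_F$, so
$$\sigma_{d^\star}\|(I-\widehat P)P^\star\|_F\le\|(I-\widehat P)B^\star\|_F\le2\|\widehat B-B^\star\|_F.$$
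The projections have equal rank, so $\|\widehat P-P^\star\|_F=\sqrt2\,\|(I-\widehat P)P^\star\|_F$. The claim follows. ∎

**Proof of Lemma 2.** In each fold we define an event $\mathcal G$ and put $E=\nu^{-1}(\widehat U-U)1_{\mathcal G}$. These matrices are independent across folds. It remains to bound $\mathbb P(\mathcal G^c)$ and verify (6).

Under (S), let $\mathcal G$ be the event that every slice count $n_h$ is at least $n_0/(2KH)$. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le H\exp\{-n_0/(8KH)\}$. For unit $a,v$, put $\widetilde v=(I_H-H^{-1}\mathbf1\mathbf1^\top)v$. On $\mathcal G$,
$$a^\top(\widehat U-U)v=H^{-1/2}\sum_h\widetilde v_h\,a^\top(\bar X_h-\mu_h).$$
Given the labels, this is a sum of independent centered sub-Gaussian variables. Its squared sub-Gaussian norm is at most $CK^2H^{-1}\sum_h\widetilde v_h^2/n_h\le CK^3/n_0$, which proves (6).

Under (F), center $X$ and $f$ and rescale them to have sub-Gaussian norm at most one. Write $f_i=f(Y_i)$. For unit $a$, Markov's inequality gives
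$$\mathbb P\Big\{\sum_{i\le n_0}(a^\top X_i)^2>n_0\log2+x\Big\}\le e^{-x},\tag{15}$$
and the same holds for $f$. Since $H\le n_0$, a $1/4$-net shows that $\mathcal G=\{\|n_0^{-1}\sum_if_if_i^\top\|\le C\}$ has probability at least $1-e^{-n_0}$. Write
$$a^\top(\widehat U-U)v=\Big\{\frac1{n_0}\sum_i(a^\top X_i)(f_i^\top v)-a^\top Uv\Big\}-(a^\top\bar X)(\bar f^\top v).$$
Only $x\ge\log2$ matters in (6).

The term in braces is at most $C\sqrt{x/n_0}$ in absolute value on $\mathcal G$, outside an event of probability $e^{-x}$. For $x\le n_0$, this is Bernstein's inequality for products of sub-Gaussian variables. For $x>n_0$, it follows from the Cauchy–Schwarz inequality, (15) and $|a^\top Uv|\le1$.

For the last term, $|\bar f^\top v|\le C$ on $\mathcal G$, and $|a^\top\bar X|\le C\sqrt{x/n_0}$ outside an event of probability $e^{-x}$. This proves (6). ∎

## D Proof of Theorem 2

**Part (i).** For $d\ge1$, the generalized eigendecomposition gives $V=\Sigma\beta\Lambda\beta^\top\Sigma$. Here $\beta^\top\Sigma\beta=I_d$, $\Lambda\succeq\rho I_d$, and the rows of $\beta$ outside $\mathcal A$ vanish. The matrix $O=\Sigma_{\mathcal{AA}}^{1/2}\beta_{\mathcal A}$ has orthonormal columns, and
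$$V_{\mathcal{AA}}=\Sigma_{\mathcal{AA}}^{1/2}O\Lambda O^\top\Sigma_{\mathcal{AA}}^{1/2}.$$
Its $d$-th eigenvalue is at least $\rho/K$. By (10), $\sigma_d^2(U_{\mathcal A})\ge\rho/K^2$.

The sample size condition makes $\eta\le e^{-t}/2$ in Lemma 2. The function $\Psi$ is increasing on $[1,p]$ and at most doubles when $t$ is replaced by $t+1$. Theorem 1 therefore bounds the error probability by $e^{-t-1}+e^{-t}/2\le e^{-t}$. For $d=0$, only Theorem 1(i) is needed. The claim for $\widehat d_{\rm ex}$ follows from $\Gamma(Hs)\le2H\Psi(s)$.

**Part (ii).** We use the second moment method, as in Baraud (2002) and Cai et al. (2015), and randomize both the sparse direction and its pattern across slices.

*Step 1: the distributions.* Put
$$J=\lfloor H/2\rfloor\ge H/3,\qquad p'=p-d+1,\qquad s'=s-d+1,\qquad \epsilon=\sqrt{3\rho}\le1.$$
Let $\widetilde Y$ be uniform on $[H]$, and pair the slices $2i-1$ and $2i$ for $i\le J$.

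Consider the vectors in $\mathbb R^H$ that are constant on pairs, vanish on any unpaired slice, and sum to zero. They form a space of dimension $J-1\ge d-1$. We can therefore choose $\alpha_1,\ldots,\alpha_H\in\mathbb R^{d-1}$ that are equal within pairs and satisfy
$$\sum_h\alpha_h=0,\qquad H^{-1}\sum_h\alpha_h\alpha_h^\top=\tfrac12I_{d-1}.$$
For $\zeta\in\{-1,1\}^J$, put $\xi_{2i-1}=\zeta_i$ and $\xi_{2i}=-\zeta_i$, with $\xi_H=0$ if $H$ is odd.

Write $X=(X',X'')\in\mathbb R^{d-1}\times\mathbb R^{p'}$. Given $\widetilde Y=h$, let the two parts be independent, with $X'\sim N(\alpha_h,\frac12I)$. Under $P_0$, let $X''$ have the standard normal density $\phi$. Under $P_{\zeta,u}$, where $u$ is an $s'$-sparse unit vector, let it have density
$$\phi(x)\{1+\epsilon\xi_h\operatorname{sign}(u^\top x)\}.$$

In both cases $X''$ is marginally standard normal. Under $P_{\zeta,u}$, its conditional mean is $\sqrt{2/\pi}\,\epsilon\xi_hu$. Since $\sum_h\alpha_h\xi_h=0$, we have $\Sigma=I$ and
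$$V=\operatorname{diag}\left(\tfrac12I_{d-1},\ \frac{4J\epsilon^2}{\pi H}uu^\top\right),\qquad \frac{4J\epsilon^2}{\pi H}\ge\frac{4\rho}{\pi}\ge\rho.$$
Under $P_0$ the second block is zero.

To check (S), take a unit vector $(a',a'')$ and put $W=a'^\top(X'-\alpha_h)+a''^\top X''$. The conditional density of $X''$ is at most $2\phi$, so $\mathbb E(e^{W^2/4}\mid\widetilde Y=h)\le2\sqrt2$. Jensen's inequality then bounds the conditional sub-Gaussian norm of $W$ by $\sqrt6$. Centering adds at most $\sqrt{2/(\pi\log2)}<1$, so (S) holds with $K=4$.

Thus $P_0\in\mathcal P_{d-1}(s,\rho)$ and $P_{\zeta,u}\in\mathcal P_d(s,\rho)$. In all these laws, the component of $X$ orthogonal to $\mathcal S_{\rm SIR}$ is independent of the remaining component and $\widetilde Y$ jointly, so $\mathcal S_{\rm SIR}$ is a sufficient reduction.

*Step 2: the second moment.* Draw $\zeta$ uniformly. Independently, draw $u$ as follows. Fix $s'$ disjoint blocks of $L=\lfloor p'/s'\rfloor$ coordinates. In each block, choose one coordinate uniformly and give it the value $\pm1/\sqrt{s'}$ with a uniform sign.

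Let $\bar P$ be the resulting mixture of the laws $P_{\zeta,u}^{\otimes n}$. For two independent draws, put $b=J^{-1}\zeta^\top\zeta'$ and $w=u^\top u'$. These variables are independent, symmetric and bounded by one in absolute value. The Gaussian sign correlation formula gives
$$\mathbb E_0\left(\frac{d\bar P}{dP_0^{\otimes n}}\right)^2=\mathbb E\left(1+\epsilon^2\frac{2J}{H}\,b\,\frac2\pi\arcsin w\right)^n\le\Phi(3n\rho),\qquad \Phi(\lambda):=\mathbb Ee^{\lambda bw}.\tag{16}$$
The inequality uses $1+x\le e^x$, the symmetry of $b$, and $|(2/\pi)\arcsin w|\le|w|$.

*Step 3: bounds on $\Phi$.* Define
$$\lambda_1=t,\qquad\lambda_2=\sqrt{Ht},\qquad\lambda_3=\sqrt{Hs'\log(ep'/s')},$$
$$\lambda_4=s'\log(1+\sqrt{p't}/s'),\qquad\lambda_5=s'\log(1+\sqrt{p'H}/s').$$
We have $s'\ge s/2$, $p'\ge p/2$ and $p'/s'\ge p/s$. Subadditivity of the square root and of $\log(1+x)$ gives
$$\Psi(s)\le2\sum_i\lambda_i\le10\max_i\lambda_i.$$
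We show that $\log\Phi(c_1\lambda_i)\le3t/2$ for each $i$, with an absolute constant $c_1\in(0,1]$. Note that $\Phi$ is nondecreasing on $[0,\infty)$.

Hoeffding's lemma gives $\mathbb Ee^{yb}\le e^{y^2/(2J)}$. Consequently,
$$\Phi(\lambda)\le\mathbb E\exp\left(\frac{3\lambda^2w^2}{2H}\right),\qquad \mathbb Ee^{Jb^2/4}\le\sqrt2,\tag{17}$$
where the second bound follows by averaging over $y\sim N(0,J/2)$. Since $|bw|\le1$, we have $\Phi(\lambda_1)\le e^t$. By (17), $\Phi(\lambda_2)\le e^{3t/2}$.

The variable $s'w$ is a sum of $s'$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/L$. Each has squared sub-Gaussian norm $1/\log(1+L)$. Hence
$$\|w\|_{\psi_2}^2\le\frac{C}{s'\log(ep'/s')},$$
and (17) gives $\Phi(c_1\lambda_3)\le2$ for small $c_1$.

Finally, $L\ge p'/(2s')$ and $\cosh z-1\le(e^{|z|}-1)^2/2$, so
$$\log\mathbb Ee^{yw}=s'\log\left\{1+\frac{\cosh(y/s')-1}{L}\right\}\le F(y):=\frac{s'^2}{p'}\left(e^{|y|/s'}-1\right)^2.$$
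Convexity of the exponential gives $F(\gamma y)\le\gamma^2F(y)$ for $|\gamma|\le1$. Also $F(\lambda_4)=t$ and $F(\lambda_5)=H$. Conditioning on $b$ and using (17), we obtain
$$\Phi(\lambda_4)\le e^t,\qquad\Phi(\lambda_5/4)\le\mathbb Ee^{Hb^2/16}\le\sqrt2.$$
This proves the five bounds.

*Step 4: conclusion.* The function $\log\Phi$ is convex and vanishes at zero, so $\log\Phi(c_1\lambda_i/30)\le t/20$ for each $i$. With $c=c_1/900$, the assumption $n\rho\le c\Psi(s)$ therefore gives $\Phi(3n\rho)\le e^{t/20}$.

Suppose that an estimator has error probability at most $e^{-t}$ under $P_0$. By (16) and the Cauchy–Schwarz inequality,
$$\bar P(\widehat d=d)\le\left(e^{-t}e^{t/20}\right)^{1/2}\le e^{-19/40}<1-e^{-1}\le1-e^{-t}.$$
Its error probability thus exceeds $e^{-t}$ under at least one $P_{\zeta,u}$. ∎
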